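# Locating Differences between Manifolds with the Negative Spectrum of the Symmetric Composite Diffusion Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric composite diffusion operator $S_\epsilon$ of Shnitzer, Ben-Chen, Guibas, Talmon and Wu serves as a kernel for the structure shared by two diffeomorphic manifolds. We ask whether it is positive semidefinite. For data of Gevrey class $s<2$, every localized deformation destroys positivity at all small bandwidths. The lowest eigenvalue is $-\exp(-(\kappa+o(1))\epsilon^{-2/3})$, where $\kappa$ is given explicitly by the Poisson bracket of the two metrics. We prove separate Weyl laws for the positive and the negative eigenvalues on this scale. The negative eigenfunctions concentrate where the manifolds differ, and the proportion of negative eigenvalues tends to half the relative volume of the region where the bracket does not vanish. The condition $s<2$ is sharp.

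## 1. Introduction

Kernel methods treat affinities between samples as inner products, which requires the kernel to be positive semidefinite. When each sample is observed by two sensors, there are two kernels, and a common way to fuse them is to multiply them and symmetrize. The result has a real spectrum, but it need not be positive. It is then natural to ask when negative eigenvalues occur, how large they are, and whether they say anything about the data.

Products of diffusion operators [3] were proposed for sensor fusion in [8]. In [13], Shnitzer et al. split such a product into a symmetric part $S_\epsilon$, intended for common structures, and an anti-symmetric part, intended for differences. A similar symmetrized product is used in [16]. In [14], it is remarked that such compositions may fail to be positive, and this motivates a different construction. To our knowledge, the negative spectrum of $S_\epsilon$ has not been analyzed.

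The usual tools do not reach it. Bounds for symmetrized matrix products [15] give positivity only under restrictions on the condition numbers, which are infinite here. The expansions in [13] concern a fixed smooth function. The semiclassical calculus of random walk operators [7] allows oscillating functions, but it works modulo $O(\epsilon^\infty)$, and we will see that the entire negative spectrum lies within this error. A single geodesic Gaussian kernel may itself be indefinite [9], but that is a different phenomenon: $S_\epsilon$ is positive semidefinite whenever the two kernels coincide.

In this paper, we determine the negative spectrum on its natural scale, $\exp(-E\epsilon^{-2/3})$. We find the lowest eigenvalue with the exact constant in the exponent, count the eigenvalues of each sign, and locate the negative eigenfunctions. They describe the differences between the manifolds, although $S_\epsilon$ was designed for what they share. We then transfer the eigenvalue laws to matrices. Finally, for shapes such as a sphere with a bump, we show that there are infinitely many negative eigenvalues at every bandwidth.

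## 2. Problem formulation

Let $\phi:\mathcal M^{(1)}\to\mathcal M^{(2)}$ be a diffeomorphism of closed connected Riemannian manifolds of dimension $d$. As in [13], we use bandwidths $\epsilon$ and $\alpha\epsilon$. We work on $\mathcal M=\mathcal M^{(1)}$ with the metrics $g_1=g^{(1)}$ and $g_2=\alpha^{-2}\phi^*g^{(2)}$. The common region and the difference region are
$$\Omega_\alpha=\{x:g_1(x)=g_2(x)\},\qquad \Omega_\alpha^c=\mathcal M\setminus\mathring\Omega_\alpha .$$

For $\ell=1,2$, let $\rho_\ell(x,y)$ be the squared geodesic distance of $g_\ell$, or the squared Euclidean distance in an isometric embedding of $(\mathcal M,g_\ell)$. Let $\nu$ be the sampling probability measure. Put $K_\ell=e^{-\rho_\ell/\epsilon^2}$ and $d_\ell(x)=\int K_\ell(x,y)\,d\nu(y)$. The backward and forward operators on $L^2(\nu)$ are
$$P_\ell f(x)=\frac1{d_\ell(x)}\int K_\ell(x,y)f(y)\,d\nu(y),\qquad Q_\ell=P_\ell^* .$$
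The symmetric operator of [13] is the compact self-adjoint operator
$$S_\epsilon=\tfrac12(G+G^*),\qquad G=P_2Q_1 .$$
For real $f$,
$$\langle S_\epsilon f,f\rangle=\langle Q_1f,Q_2f\rangle. \tag{2.1}$$
A negative direction is therefore a signal whose two diffused versions are negatively correlated. Our goal is to describe these directions.

Exponentially small eigenvalues are sensitive to regularity. A function is of Gevrey class $s$ if locally $|\partial^\beta u|\le C^{1+|\beta|}(\beta!)^s$ for all $\beta$. For $s>1$, this class contains the analytic functions as well as bump functions. We use the following assumption, always with $s>1$.

**Assumption $(G_s)$.** In a real-analytic atlas of $\mathcal M$, the measure $\nu$ has a positive density of Gevrey class $s$, and $\rho_1,\rho_2$ are of Gevrey class $s$ near the diagonal.

For Euclidean distances, the condition on $\rho_\ell$ holds when the embeddings are of class $s$. For geodesic distances, it holds when the metrics are, since flows of vector fields and local inverses preserve the class [6].

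## 3. The negative spectrum of the symmetric operator

We introduce the relevant geometry in Subsection 3.1. Eigenvalues are treated in Subsection 3.2, eigenfunctions in Subsection 3.3, and regularity in Subsection 3.4.

### 3.1. Preliminaries – the bracket of two metrics

On $T^*\mathcal M$, write $\{a,b\}=\partial_\xi a\cdot\partial_xb-\partial_xa\cdot\partial_\xi b$ and define
$$h_\ell=\tfrac14|\xi|^2_{g_\ell},\qquad h=h_1+h_2=\tfrac14|\xi|_g^2,\qquad \theta=\tfrac12\{h_1,h_2\},$$
where $g^{-1}=g_1^{-1}+g_2^{-1}$. The function $\theta$ is a cubic form in $\xi$. Set
$$\kappa=\inf\{h:|\theta|\ge\pi/2\}=\left(\frac{\pi}{\max_{h=1}|\{h_1,h_2\}|}\right)^{2/3}\in(0,\infty].$$
Let $\Sigma$ be the open set of $x$ with $\theta(x,\cdot)\not\equiv0$. Let $\Sigma_*$ be the set of $x$ over which the maximum above is attained.

**Proposition 3.1.** *We have $\Sigma\subset\Omega_\alpha^c$ and $\partial\Omega_\alpha^c\subset\overline\Sigma$. In particular, $\kappa<\infty$ for every localized deformation, that is, whenever $\emptyset\ne\mathring\Omega_\alpha\ne\mathcal M$.*

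*Proof.* The first inclusion is clear. Suppose that $\theta=0$ over a $g_1$-convex open ball which meets $\mathring\Omega_\alpha$. Then $h_2-h_1$ is constant along $g_1$-geodesics in the ball. From each point of the ball, an open set of directions leads into $\mathring\Omega_\alpha$. The quadratic form $h_2-h_1$ vanishes on these directions, and hence identically. So the ball lies in $\mathring\Omega_\alpha$ and contains no point of $\partial\Omega^c_\alpha$. The last claim follows from connectedness. ∎

This is the classical unique continuation property of Killing tensors. The set $\Sigma$ may omit part of $\Omega^c_\alpha$, for example an open set on which $\phi$ is a scaling by a factor other than $\alpha$.

### 3.2. Eigenvalues

For an open set $\mathcal U\subset\mathcal M$, let $N^\pm_\epsilon(E,\mathcal U)$ be the number of eigenvalues of $\pm1_{\mathcal U}S_\epsilon1_{\mathcal U}$ that exceed $\exp(-E\epsilon^{-2/3})$, counted with multiplicity. The following is our main result.

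**Proposition 3.2.** *Assume $(G_s)$ with $s<2$. Let $E>0$, and let $\partial\mathcal U$ have measure zero. Then*
$$\lim_{\epsilon\to0}\,(2\pi\epsilon^{4/3})^d\,N_\epsilon^\pm(E,\mathcal U)=\operatorname{vol}\{(x,\xi)\in T^*\mathcal U:\ h<E,\ \pm\cos\theta>0\}, \tag{3.1}$$
*where the volume is $dx\,d\xi$. If $E<\kappa$, then $N^-_\epsilon(E,\mathcal M)=0$ for all small $\epsilon$. Consequently, if $\kappa<\infty$,*
$$\lambda_{\min}(S_\epsilon)=-\exp\big(-(\kappa+o(1))\,\epsilon^{-2/3}\big). \tag{3.2}$$

The proof is given in Appendix B and rests on a representation derived in Appendix A.

The exponents have a simple heuristic explanation. At frequency $\zeta$, the operator $G$ damps a wave by $e^{-\epsilon^2h(x,\zeta)}$. Since its factors do not commute, it also turns the phase by $\epsilon^4\theta(x,\zeta)$. The turn reaches a right angle when $|\zeta|\asymp\epsilon^{-4/3}$, and there the damping exponent is of order $\epsilon^{-2/3}$.

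By (3.1), the number of positive eigenvalues exceeding $|\lambda_{\min}|$ is of order $\epsilon^{-4d/3}$, so low-dimensional embeddings are unaffected. Deeper in the spectrum, the signs measure the size of the deformation.

**Corollary 3.3.** *Under the assumptions of Proposition 3.2, for $\mathcal U\neq\emptyset$,*
$$\lim_{E\to\infty}\lim_{\epsilon\to0}\frac{N^-_\epsilon(E,\mathcal U)}{N^+_\epsilon(E,\mathcal U)+N^-_\epsilon(E,\mathcal U)}=\frac12\,\frac{\operatorname{vol}_g(\Sigma\cap\mathcal U)}{\operatorname{vol}_g(\mathcal U)} .$$

*Proof.* By homogeneity, the inner limit is the fraction of $\{h<1\}\cap T^*\mathcal U$ on which $\cos(E^{3/2}\theta)<0$. This set contains no point over $\mathcal M\setminus\Sigma$. Over $\Sigma$, we have $\theta\ne0$ on almost every ray, and along such a ray the indicator of the set converges weakly to $1/2$. Finally, the volume measure on $\{h<1\}$ projects to a constant multiple of $\operatorname{vol}_g$. ∎

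### 3.3. Eigenfunctions

In [13], the anti-symmetric operator is justified by a support property of its eigenfunctions. The negative eigenfunctions of $S_\epsilon$ have the same property asymptotically.

**Proposition 3.4.** *Assume $(G_s)$ with $s<2$. Let $S_\epsilon f_\epsilon=\lambda_\epsilon f_\epsilon$ and $\|f_\epsilon\|=1$.*

1. *If $\lambda_\epsilon\le-\exp(-E\epsilon^{-2/3})$ for some fixed $E$, then $\|f_\epsilon\|_{L^2(X)}\to0$ for every compact $X\subset\mathring\Omega_\alpha$.*
2. *If $\kappa<\infty$ and $\lambda_\epsilon=-\exp(-(\kappa+o(1))\epsilon^{-2/3})$, then for every $D>0$,*
$$\|f_\epsilon\|_{L^2(\{\operatorname{dist}_g(\cdot,\Sigma_*)\ge D\})}\le\exp\Big(-\Big(\frac{\pi D}{2\sqrt\kappa}-o(1)\Big)\epsilon^{-2/3}\Big).$$

The proof is in Appendix C. By Proposition 3.2, part 2 applies to any $o(\epsilon^{-4d/3})$ lowest eigenvalues.

### 3.4. The role of regularity

**Proposition 3.5.** *Let $s\ge2$.*

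1. *Under $(G_s)$, for every $0<b<2/(2s-1)$ and all small $\epsilon$, we have $\lambda_{\min}(S_\epsilon)\ge-\exp(-\epsilon^{-b})$.*
2. *There are data on the circle that satisfy $(G_s)$ and $\theta\equiv0$, for which $\lambda_{\min}(S_\epsilon)<-\exp(-10\,\epsilon^{-2/(2s-1)})$ along a sequence $\epsilon\to0$.*

The proof is in Appendix D. Thus the worst-case exponent in class $s$ is $\min\{2/3,\,2/(2s-1)\}$. Since $\kappa=\infty$ in part 2, Proposition 3.2 already fails at $s=2$.

## 4. Discrete setting

Given samples $x_1,\dots,x_N$, let $\mathbf P_\ell$ be the matrix $(K_\ell(x_i,x_j))$ with its rows normalized to sum to one. Put $\mathbf S=\frac12(\mathbf P_2\mathbf P_1^T+\mathbf P_1\mathbf P_2^T)$, which is half the matrix used in [13]. In this section, *negligible* means $O(\exp(-E\epsilon^{-2/3}))$ for every $E$.

**Proposition 4.1.** *Assume $(G_s)$ with $s<2$, and one of the following as $\epsilon\to0$.*

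1. *$\mathcal M=(\mathbb R/2\pi\mathbb Z)^d$, $\nu$ is the Haar measure, and the samples form a regular grid with $N=n^d$ and $N\epsilon^{4d/3}\to\infty$.*
2. *The samples are independent with law $\nu$, and $\epsilon^{2/3}\log N\to\infty$.*

*Then Proposition 3.2 with $\mathcal U=\mathcal M$ holds for $\mathbf S$, in probability in the second case.*

*Proof.* The right side of (3.1) is continuous in $E$. So it suffices to show that the ordered eigenvalues of each sign, padded with zeros, change negligibly.

*Case 1.* We use the notation of Appendix A with $b=2/3$. Cut off $K_\ell$ smoothly in a fixed neighborhood of the diagonal and normalize it again. This changes $P_\ell$ negligibly. The result is a smooth kernel $p(x,x+v)$, and each of its derivatives is bounded by a power of $1/\epsilon$.

Apply Step 2 of Appendix A, with Fourier series in $x$. Up to a negligible error, $p$ is supported in $v\in[-w,w]^d$ and is holomorphic there. For imaginary parts of size at most $\delta$, it is bounded by $C\epsilon^{-d}\exp(C\Lambda-c|\operatorname{Re}v|^2/\epsilon^2)$.

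Shifting $(x,v)$ by $-\mathrm i\delta\zeta/|\zeta|$ shows that its Fourier coefficient at $\zeta\in\mathbb Z^{2d}$ is $O(e^{C\Lambda-\delta|\zeta|})$ plus a uniformly negligible term. Since $\delta n/\Lambda\to\infty$, the coefficients with $|\zeta|\ge n/4$ are uniformly negligible. They are also $O(\epsilon^{-C}|\zeta|^{-4d-2})$, and the geometric mean of the two bounds has a negligible sum.

The kernel of $P_\ell$ is therefore negligibly far from a trigonometric polynomial of degree less than $n/2$ in each coordinate. On such polynomials, restriction to the grid preserves integrals and inner products. Hence the discrete and continuous degrees agree up to a negligible relative error. After negligible changes, $(P_1,P_2)$ and $(\mathbf P_1,\mathbf P_2)$ are then simultaneously unitarily equivalent, apart from zero blocks.

*Case 2.* Here $N^{-1/3}$ is negligible. By Hoeffding's inequality and a union bound, with probability tending to one, all the empirical averages defining $\mathbf S$ are within $N^{-1/3}$ of the corresponding integrals. Since $d_\ell\ge c\epsilon^d$, we may replace $\mathbf S$ by $N^{-1}(S_\epsilon(x_i,x_j))$.

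We now compare covariance operators, as in [12]. Put
$$u(x)=\big(K_1(x,\cdot)/d_1(x),\ K_2(x,\cdot)/d_2(x)\big)\in L^2(\nu)^2,\qquad J(u_1,u_2)=\tfrac12(u_2,u_1).$$
Then $S_\epsilon(x,y)=\langle Ju(x),u(y)\rangle$. The nonzero eigenvalues of $S_\epsilon$ are those of $\Gamma^{1/2}J\Gamma^{1/2}$, where $\Gamma=\int u\otimes u\,d\nu$. The same holds for the matrix, with the empirical mean $\Gamma_N$ in place of $\Gamma$. Finally,
$$\mathbb E\|\Gamma_N-\Gamma\|_{HS}^2\le C\epsilon^{-2d}/N,\qquad \|\Gamma_N^{1/2}-\Gamma^{1/2}\|\le\|\Gamma_N-\Gamma\|^{1/2}.$$
Markov's inequality and the min–max principle finish the proof. ∎

The sample size in case 1 is optimal, since (3.1) for all $E$ requires $N\epsilon^{4d/3}\to\infty$. We make no claim about polynomially many random samples.

## 5. Non-isometric shapes at a fixed bandwidth

The geometric example of [13] is a sphere and a scaled sphere with a bump. For such shapes, the failure of positivity requires neither a small bandwidth nor a Gevrey bump.

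**Proposition 5.1.** *Let both manifolds lie in $\mathbb R^p$, with Euclidean distances. Let $\mathcal M^{(1)}$ be real-analytic and let $\nu$ have full support. Suppose that $|\phi(x)-\phi(y)|=\alpha|x-y|$ for all $x,y$ in some nonempty open set $\mathcal U\subset\mathcal M^{(1)}$. If this identity holds on all of $\mathcal M^{(1)}$, then $S_\epsilon\ge0$. Otherwise, $S_\epsilon$ has infinitely many negative eigenvalues for every $\epsilon>0$.*

*Proof.* In the first case, $S_\epsilon=P_1P_1^*$. In the second, after a similarity of $\mathbb R^p$, we may assume that $\alpha=1$ and that $\phi$ is the identity on $\mathcal U$ but not on $\mathcal M$.

Put $K(y,z)=e^{-|y-z|^2/\epsilon^2}$. For $y\in\mathbb R^p$, let $v_1(y)$ and $v_2(y)$ be the functions $K(y,\cdot)$ and $K(y,\phi(\cdot))$ on $\mathcal M$, normalized to have $\nu$-integral one. They depend analytically on $y$.

The closure $\mathcal L$ of $\{(Q_1f,Q_2f):f\in L^2(\nu)\}$ is the closed span of the pairs $(v_1(x),v_2(\phi(x)))$, $x\in\mathcal M$. A vector orthogonal to $\mathcal L$ is orthogonal to $(v_1(x),v_2(x))$ for $x\in\mathcal U$, and by analyticity for all $x\in\mathcal M$. Therefore
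$$\big(0,\ v_2(\phi(x))-v_2(x)\big)\in\mathcal L\qquad(x\in\mathcal M). \tag{5.1}$$

The functions $v_2(y)$, $y\in\mathcal M\cup\phi(\mathcal M)$, are linearly independent. Indeed, if $\sum c_iK(y_i,\cdot)$ vanishes on $\phi(\mathcal M)\supset\mathcal U$, then by analyticity it also vanishes on $\mathcal M$. It thus vanishes at every $y_i$, and Gaussian Gram matrices are nonsingular.

Let $x$ in (5.1) range over an open set disjoint from its image under $\phi$. For any $n$, we obtain orthonormal $w_1,\dots,w_n$ with $(0,w_i)\in\mathcal L$. The Gaussian has a positive Fourier transform, so $P_1$ is injective and $Q_1$ has dense range. Hence there are $(a_i,b_i)\in\mathcal L$ with $\langle a_i,w_j\rangle=\delta_{ij}$.

For large $t$, the form $\langle a,b\rangle$ is negative definite on the $n$-dimensional span of the vectors $(a_i,b_i-tw_i)$. Approximating these vectors and using (2.1) gives $n$ negative eigenvalues. ∎

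The constant $\kappa$ is easy to read off when $\phi$ is conformal, as it always is for curves. If $g_2=\tau^2g_1$, then $\{h_1,h_2\}=\frac12h_1\langle\xi,d\tau^{-2}\rangle_{g_1}$, so
$$\Sigma=\{d\tau\ne0\},\qquad \kappa=\left(\frac2\pi\max_{\mathcal M}\Big|\nabla\frac{\tau}{\sqrt{1+\tau^2}}\Big|_{g_1}\right)^{-2/3}.$$
The lowest eigenfunctions mark the points where this function of the stretch is steepest.

## 6. Other related operators

Consider any product $W$ of backward and forward operators, with $n_\ell$ factors from view $\ell$. Let $\iota$ be the number of pairs of factors in the order $(2,1)$ minus the number in the order $(1,2)$. Appendix B applies unchanged to $\frac12(W+W^*)$, with $h$ replaced by $n_1h_1+n_2h_2$ and $\theta$ by $\iota\theta$.

Thus the symmetric part of alternating diffusion [8] obeys the same eigenvalue laws as $S_\epsilon$. The variant $Q_1S_\epsilon P_1$ of [13] obeys them with $3h_1+h_2$ in place of $h$. When $\iota\theta\equiv0$, as for $P_1P_2Q_1$, the negative part is smaller than every $\exp(-E\epsilon^{-2/3})$. We do not determine its size in that case.

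Several works are related to our method. We represent operators by anti-Wick symbols in the sense of Berezin [2], and count states by phase space volume, as in time-frequency localization [4]. The holomorphic approximation of Gevrey functions by Fourier truncation is standard; see [5], where the index $2$ is also a threshold, for operators on exponentially weighted spaces. Very small eigenvalues of Toeplitz operators with a fixed sign-changing symbol are studied in [11], and Weyl laws for exponentially small singular values of $\bar\partial$ are proved in [10]. Those results concern different operators and limits. Here the kernel of $S_\epsilon$ is pointwise positive, and the main task is to derive the sign-changing symbol with sufficient accuracy.

## Appendix A. Phase space representation of composite operators

Assume $(G_s)$, and fix $0<b\le2/3$ with $b(2s-1)<2$. Set
$$\Lambda=\epsilon^{-b},\quad \hbar=\epsilon\Lambda^{-1/2},\quad\delta=\epsilon\Lambda^{1/2},\quad L=\log(1/\epsilon),\quad r=L\epsilon,\quad w=L^2\delta .$$
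Here $\hbar$ is a wavelength, $\delta$ is the size of a complex shift, $r$ is a window width, and $w$ is a truncation radius. The number $\omega=\delta^3/\epsilon^2$ equals $1$ if $b=2/3$, and tends to $0$ otherwise.

A quantity is *negligible* if it is $O(e^{-E\Lambda})$ for every $E$. This property survives multiplication by powers of $1/\epsilon$. From now on, "Gevrey" means of class $s$. We write $M[p]=p^TMp$, also for complex $p$.

Define the windowed Fourier transform
$$Vf(z,\xi)=(2\pi\hbar)^{-d/2}\int f(x)\gamma(x-z)e^{-\mathrm ix\cdot\xi/\hbar}dx,\qquad \gamma(x)=(\pi r^2)^{-d/4}e^{-|x|^2/2r^2}.$$
By Plancherel's theorem,
$$\int|Vf(z,\xi)|^2d\xi=\int\gamma(x-z)^2|f(x)|^2dx. \tag{A.1}$$
So $V$ is an isometry, and $Vf$ has negligible relative mass at any fixed positive distance from $\operatorname{supp}f$.

Fix finitely many real Gevrey functions $\chi_j$ with $\sum\chi_j^2=1$, and compact neighborhoods $Z_j$ of their supports, each inside a chart. In that chart, write $d\nu=\varrho\,dx$ and $f_j=\chi_j\varrho^{1/2}f$. Then $\sum\|Vf_j\|^2=\|f\|^2$.

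A *word* is an operator $W=\psi_0T_1\psi_1\cdots T_n\psi_n$, where $n\ge1$, $T_k\in\{P_{\ell_k},Q_{\ell_k}\}$, and the $\psi_k$ are real Gevrey functions. Put
$$\psi_W=\prod_k\psi_k,\qquad h_W=\sum_kh_{\ell_k},\qquad\theta_W=\tfrac12\sum_{k<k'}\{h_{\ell_{k'}},h_{\ell_k}\}.$$
For $W=G$, these are $1$, $h$ and $\theta$.

**Lemma A.1.** *Let $\varphi$ be a real Gevrey function and $W^\varphi=e^{\varphi/\delta}We^{-\varphi/\delta}$. There are uniformly bounded functions $\sigma_j$ such that*
$$\langle W^\varphi f,f\rangle=\sum_j\iint_{Z_j\times\mathbb R^d}\sigma_j\,|Vf_j|^2\,dz\,d\xi \tag{A.2}$$
*up to a negligible multiple of $\|f\|^2$. For each fixed $R$ and small $\epsilon$, uniformly in $z\in Z_j$ and $\xi$,*
$$\sigma_j=e^{-\Lambda h_{W,\epsilon}}\Big(\psi_W\,e^{\mathrm i(\omega\theta_W-\{h_W,\varphi\})}+o(1)\Big)\qquad\text{if }|\xi|\le R, \tag{A.3}$$
$$|\sigma_j|\le C_Re^{-cR^2\Lambda}\qquad\text{if }|\xi|\ge R, \tag{A.4}$$
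*where $c>0$ is independent of $R$. The real function $h_{W,\epsilon}=h_W+o(1)$ depends only on $\epsilon$, $\xi$ and the matrices $g_{\ell_k}(z)$. If some $\psi_k$ vanishes on $Z_j$, we may take $\sigma_j=0$.*

*Proof. Step 1: localization.* The left side of (A.2) is an integral of $\overline{f(x_0)}f(x_n)$ against a weight over chains $x_0,\dots,x_n$. We have $\rho_\ell\ge c\operatorname{dist}^2$ and $d_\ell\ge c\epsilon^d$. A chain of diameter $D$ therefore has weight at most $\epsilon^{-C}\exp(-cD^2/\epsilon^2+CD/\delta)$. This is negligible when $D$ exceeds any fixed positive multiple of $w$.

On the remaining chains, insert
$$1=\sum_j\frac{\chi_j(x_0)\chi_j(x_n)}{\chi(x_0,x_n)},\qquad \chi(x,y)=\sum_j\chi_j(x)\chi_j(y).$$
In the $j$th chart, use the variables
$$m=\tfrac12(x_0+x_n),\qquad p_k=x_{k-1}-x_k,\qquad U=(p_1,\dots,p_n),$$
and write $v=\sum p_k$. The Jacobian is one. With $\mathcal B=[-w,w]^{nd}$, the $j$th term is, up to a negligible error,
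$$\epsilon^{-nd}\int_{\mathcal B}\int F(m,U)\,f_j(m-v/2)\,\overline{f_j(m+v/2)}\,dm\,dU,\qquad F=a\,e^{-\Psi/\epsilon^2+\Phi/\delta}. \tag{A.5}$$
Here $\Psi=\sum\rho_{\ell_k}(x_{k-1},x_k)$, $\Phi=\varphi(x_0)-\varphi(x_n)$, and
$$a=\frac{\varrho(x_0)^{1/2}\varrho(x_n)^{1/2}}{\chi(x_0,x_n)}\prod_{k=1}^{n-1}\varrho(x_k)\prod_{k=0}^n\psi_k(x_k)\prod_{k=1}^n\frac{\epsilon^d}{d_{\ell_k}(x_k')},$$
where $x'_k=x_{k-1}$ for a backward factor and $x'_k=x_k$ for a forward factor. If some $\psi_k$ vanishes on $Z_j$, then (A.5) is zero for small $\epsilon$.

*Step 2: holomorphic approximation.* A compactly supported Gevrey function satisfies $|\hat u(\zeta)|\le Ce^{-c|\zeta|^{1/s}}$ [5, (2.7)]. Restrict its Fourier integral to $|\zeta|\le(L\Lambda)^s$. This gives an entire function, and on real points it changes each fixed derivative negligibly. Moreover,
$$w(L\Lambda)^{s-1}=L^{s+1}\epsilon^{1-b(s-1/2)}\to0,$$
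so $w|\zeta|=o(|\zeta|^{1/s})$ on the retained frequencies. Each fixed derivative of the approximation is therefore uniformly bounded on strips of width $O(w)$.

By symmetry and Taylor's formula,
$$\rho_\ell(x,y)=g_\ell\big(\tfrac{x+y}2\big)[x-y]+\sum_{|\beta|=4}(x-y)^\beta c_{\ell,\beta}(x,y),$$
with Gevrey coefficients. After fixed cutoffs, apply the approximation to $g_\ell$, $c_{\ell,\beta}$, $\varrho$, $\varrho^{1/2}$, $1/\chi$, $\psi_k$ and $\varphi$. Replace $d_\ell(x)$ by
$$\int_{|y|\le w}e^{-\rho_\ell(x,x+y)/\epsilon^2}\varrho(x+y)\,dy,$$
formed with the approximations. These replacements change $F$ negligibly at real points.

The new degree is holomorphic in $x$. For $z\in Z_j$ and complex $x=z+O(w)$, we have $\rho_\ell(x,x+y)=g_\ell(z)[y]+O(w|y|^2)$. So the degree equals $(\pi\epsilon^2)^{d/2}\varrho(z)\det g_\ell(z)^{-1/2}(1+o(1))$, and in particular it does not vanish.

Thus $F$ is holomorphic for $m=z+O(w)$ and $U=O(w)$. There, uniformly in $z\in Z_j$,
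$$\begin{aligned}
a&=\psi_W(z)\prod_k\pi^{-d/2}\det g_{\ell_k}(z)^{1/2}+o(1),\\
\Psi&=\sum_kg_{\ell_k}(z)[p_k]+\mathcal C[U]+O\big((|m-z|+\epsilon)|U|^2+|U|^4\big),\\
\Phi&=d\varphi(z)\cdot v+O(w|U|).
\end{aligned}\tag{A.6}$$
The midpoint of the $k$th step is $m+\frac12\sum_{k'>k}p_{k'}-\frac12\sum_{k'<k}p_{k'}$, so the cubic term is
$$\mathcal C[U]=\tfrac12\sum_{k<k'}\Big((p_{k'}\cdot\partial g_{\ell_k})(z)[p_k]-(p_k\cdot\partial g_{\ell_{k'}})(z)[p_{k'}]\Big).$$

*Step 3: the symbol.* Put $F_1=Fe^{v\cdot v/4r^2}$. Since $r/\epsilon\to\infty$ and $\delta\ge\epsilon$, (A.6) gives
$$|F_1(m,U)|\le C\exp\big((-c|\operatorname{Re}U|^2+C|\operatorname{Im}U|^2)/\epsilon^2\big). \tag{A.7}$$

As a function of $z+\mathrm it\in\mathbb C^d$, the product $\gamma(m-z)^2\gamma(t)^2$ is a probability density which is radial about $m$. Its mass outside the ball of radius $w$ is negligible, because $w^2/r^2=L^2\Lambda$. For the real $m,U$ that contribute to (A.5), the mean value property therefore gives
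$$F_1(m,U)=\int_{Z_j}\int_{|t|\le w}F_1(z+\mathrm it,U)\,\gamma(t)^2\gamma(m-z)^2\,dt\,dz$$
up to a negligible error. Also,
$$e^{-|v|^2/4r^2}\gamma(m-z)^2=\gamma(m-v/2-z)\,\gamma(m+v/2-z).$$
Substitute both identities into (A.5) and apply Plancherel's theorem in $m$. This gives (A.2), with
$$\sigma_j(z,\xi)=\epsilon^{-nd}\int_{|t|\le w}\gamma(t)^2\int_{\mathcal B}F_1(z+\mathrm it,U)\,e^{-\mathrm iv\cdot\xi/\hbar}\,dU\,dt. \tag{A.8}$$
These functions are uniformly bounded by (A.7).

*Step 4: the saddle point.* Let $|\xi|\le R$ and $\Xi=(\xi,\dots,\xi)$. Define
$$\mathcal Q[U]=\sum_kg_{\ell_k}(z)[p_k]-\frac{v\cdot v}{4L^2},\qquad Y=\tfrac12\mathcal Q^{-1}\Xi,\qquad h_{W,\epsilon}=\mathcal Q[Y]=\tfrac12Y\cdot\Xi .$$
Then $Y\to Y_0=(\partial_\xi h_{\ell_k})_k$, $h_{W,\epsilon}\to h_W$, and $h_{W,\epsilon}\ge c|\xi|^2$.

Translate $\mathcal B$ along a straight line to $\mathcal B-\mathrm i\delta Y$. The factor $e^{-\mathrm iv\cdot\xi/\hbar}$ has modulus at most one throughout. On the lateral boundary, $|\operatorname{Re}U|\ge w$ and $|\operatorname{Im}U|=o(w)$. By (A.7), the boundary terms are negligible.

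Now put $U=\epsilon u-\mathrm i\delta Y$ and $t=rt'$. Completing the square gives
$$-\mathcal Q[U]/\epsilon^2-\mathrm iv\cdot\xi/\hbar=-\mathcal Q[u]-\Lambda h_{W,\epsilon}.$$
By (A.6), the rest of the exponent of $F_1$ is
$$\mathcal R=-\frac{\mathcal C[U]}{\epsilon^2}+\frac{d\varphi(z)\cdot v}{\delta}+O\Big(\frac{(|t|+\epsilon)|U|^2+|U|^4}{\epsilon^2}+\frac{w|U|}\delta\Big).$$
On the domain of integration, $\epsilon|u|$ and $|t|$ are $O(w)$, and
$$\frac{|U|^3}{\epsilon^2}\le C(1+w|u|^2),\qquad\frac{|U|}\delta\le C+\Lambda^{-1/2}|u|,$$
$$\frac{(|t|+\epsilon)|U|^2}{\epsilon^2}\le C\big(w|u|^2+r\Lambda(1+|t'|)\big).$$
Since $r\Lambda\to0$, we get $|\mathcal R|\le C+o(1)(|u|^2+|t'|)$. After removing the factor $e^{-\Lambda h_{W,\epsilon}}$, the integrand is thus dominated by $C_Re^{-c|u|^2-c|t'|^2}$.

For bounded $(u,t')$, we have $U/\delta\to-\mathrm iY_0$ uniformly in $z$ and $\xi$, so
$$\mathcal R=-\mathrm i\omega\,\mathcal C[Y_0]-\mathrm i\{h_W,\varphi\}+o(1).$$
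Differentiating $h_\ell=\frac14g_\ell^{-1}[\xi]$ gives $(\partial_xg_\ell)[\partial_\xi h_\ell]=-\partial_xh_\ell$, and hence $\mathcal C[Y_0]=-\theta_W$. The Gaussian integral in $u$ cancels the normalizing factors in $a$. This proves (A.3).

For $|\xi|\ge R$, use the shift belonging to $\xi_R=R\xi/|\xi|$. The additional factor $e^{-\mathrm iv\cdot(\xi-\xi_R)/\hbar}$ has modulus at most one during the shift. The same domination then proves (A.4). ∎

## Appendix B. Proof of Proposition 3.2

Take $b=2/3$, which is allowed because $s<2$. Then $\omega=1$ and $\hbar=\epsilon^{4/3}=\Lambda^{-2}$. We first count states, with negligible leakage.

**Lemma B.1.** *Fix $\eta>0$, and let $\epsilon$ be small.*

1. *For compact $\mathcal K\subset\mathbb R^{2d}$, there is a subspace of $L^2(\mathbb R^d)$ of codimension at most $(2\pi\hbar)^{-d}(|\mathcal K|+\eta)$ on which $\|Vf\|_{L^2(\mathcal K)}/\|f\|$ is uniformly negligible.*
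2. *For bounded open $\mathcal O\subset\mathbb R^{2d}$, there is a subspace of dimension at least $(2\pi\hbar)^{-d}(|\mathcal O|-\eta)$ on which $\|Vf\|_{L^2(\mathbb R^{2d}\setminus\mathcal O)}/\|f\|$ is uniformly negligible. Its elements are supported in the spatial projection of $\mathcal O$.*

*Proof.* Let $I$ be a cube, and let $0\le\chi\le1$ be a Gevrey function supported in $I$. For $\zeta$ in the Fourier lattice of $I$, put $e_\zeta=|I|^{-1/2}\chi e^{\mathrm i\zeta\cdot x}$. A cube $J$ contains $(2\pi\hbar)^{-d}(|I||J|+o(1))$ of the points $\hbar\zeta$. Convolving $\hat\chi$ with $\hat\gamma$ gives, for $D=|\xi-\hbar\zeta|$,
$$|Ve_\zeta(z,\xi)|\le\epsilon^{-C}\big(e^{-cD^{1/s}\Lambda^{2/s}}+e^{-cD^2L^2\Lambda}\big). \tag{B.1}$$
Since $s<2$, this is negligible when $D$ is bounded below. It remains so after summation in $\zeta$ or integration in $\xi$.

For part 1, cover $\mathcal K$ by finitely many products of cubes with total volume close to $|\mathcal K|$. It suffices to treat one product $I_0\times J_0$. Take slightly larger cubes $I,J$, and let $\chi=1$ near $I_0$. Expanding $\chi f$ in a Fourier series gives
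$$f=(1-\chi^2)f+\sum_\zeta\langle f,e_\zeta\rangle e_\zeta .$$
Impose $\langle f,e_\zeta\rangle=0$ for $\hbar\zeta\in J$. On $I_0\times J_0$, the transform of the first term is negligible by (A.1), and that of the sum by (B.1).

For part 2, take closed products $I\times J\subset\mathcal O$ from a fine grid, with total volume close to $|\mathcal O|$. For each $I$, let $J_I$ be the union of the corresponding cubes $J$, and choose $\chi$ with $\int\chi^2\ge(1-\eta')|I|$. The Gram matrix of $\{e_\zeta:\hbar\zeta\in J_I\}$ lies between $0$ and the identity, and its diagonal entries are at least $1-\eta'$. So at least a fraction $1-2\eta'$ of its eigenvalues are at least $1/2$.

On the corresponding span, the coefficient vector of $f$ has norm at most $\sqrt2\|f\|$. By (A.1) and (B.1), $Vf$ is negligible outside any fixed neighborhood of $I\times J_I$. The spaces for different $I$ are orthogonal, and for small $\eta'$ their sum has the required dimension. ∎

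*Proof of Proposition 3.2.* We choose a partition with small overlaps. Cover $\mathcal M$ by finitely many coordinate balls. Take Gevrey functions $0\le u_j\le\pi/2$ that equal $\pi/2$ on the $j$th ball and are supported in a slightly larger ball. Set
$$\chi_j=\sin u_j\prod_{j'<j}\cos u_{j'}.$$
Then $\sum\chi_j^2=1$. Let $Z_j^0$ be the interior of $\{\chi_j=1\}$. Away from thin shells around the boundary spheres, exactly one $\chi_j$ is nonzero. So we can make both $\sum\nu(Z_j)$ and $\sum\nu(Z^0_j)$ arbitrarily close to one.

Apply Lemma A.1 to $G$ with $\varphi=0$. The form of $S_\epsilon$ is represented by $\operatorname{Re}\sigma_j$, which equals $e^{-\Lambda(h+o(1))}(\cos\theta+o(1))$ for bounded $\xi$. For $\eta>0$, define
$$\mathcal K^\pm=\{h\le E+\eta,\ \pm\cos\theta\ge-\eta\},\qquad\mathcal O^\pm=\{h<E-\eta,\ \pm\cos\theta>\eta\}.$$
Choose $R$ large in (A.4). For small $\epsilon$, over $Z_j$,
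$$\pm\operatorname{Re}\sigma_j\le\tfrac12e^{-E\Lambda}\ \text{ outside }\mathcal K^\pm,\qquad\pm\operatorname{Re}\sigma_j\ge2e^{-E\Lambda}\ \text{ on }\mathcal O^\pm. \tag{B.2}$$

For the upper bound, let $\mathcal U_\eta$ be the closed $\eta$-neighborhood of $\mathcal U$. Consider those $f\in L^2(\mathcal U)$ for which each $f_j$ lies in the subspace that Lemma B.1(1) assigns to $\mathcal K^\pm\cap T^*(Z_j\cap\mathcal U_\eta)$. By (A.1), (A.2) and (B.2), they satisfy $\pm\langle S_\epsilon f,f\rangle\le e^{-E\Lambda}\|f\|^2$. The min–max principle gives
$$\limsup_{\epsilon\to0}\,(2\pi\hbar)^dN^\pm_\epsilon(E,\mathcal U)\le\sum_j\operatorname{vol}\big(\mathcal K^\pm\cap T^*(Z_j\cap\mathcal U_\eta)\big).$$

For the lower bound, apply Lemma B.1(2) to $\mathcal O^\pm\cap T^*(Z_j^0\cap\mathcal U)$. Multiply the resulting functions by $\varrho^{-1/2}$ and take the direct sum over $j$. All the other cutoffs vanish on $Z^0_j$, so $f_j$ is exactly the function chosen in the $j$th chart. By (A.2) and (B.2), nonzero elements of this sum satisfy $\pm\langle S_\epsilon f,f\rangle>e^{-E\Lambda}\|f\|^2$. Hence
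$$\liminf_{\epsilon\to0}\,(2\pi\hbar)^dN^\pm_\epsilon(E,\mathcal U)\ge\sum_j\operatorname{vol}\big(\mathcal O^\pm\cap T^*(Z^0_j\cap\mathcal U)\big).$$

By homogeneity, $\{h=E\}$ and $\{\cos\theta=0\}$ are null sets. Letting $\eta$ and the overlaps tend to zero proves (3.1).

If $E<\kappa$, then $\mathcal K^-$ is empty for small $\eta$, and (B.2) gives $S_\epsilon\ge-e^{-E\Lambda}$. If $E>\kappa$, the limit in (3.1) for the minus sign and $\mathcal U=\mathcal M$ is positive. Together these give (3.2). ∎

## Appendix C. Proof of Proposition 3.4

We keep $b=2/3$, so that $1/\delta=\Lambda$, and drop the subscript $\epsilon$.

*Part 1.* Let $\psi$ be a real Gevrey function supported in $\mathring\Omega_\alpha$ and equal to one on $X$. Put $B=P_1Q_1\ge0$ and $T=B\psi-\psi S$. Then $(B+|\lambda|)\psi f=Tf$, so
$$\|\psi f\|\le\|T^*(B+|\lambda|)^{-1}\|. \tag{C.1}$$

The operator $TT^*$ is a linear combination of words with four diffusion factors and two factors $\psi$. The coefficients sum to zero. Choose the partition so fine that each $Z_j$ either misses $\operatorname{supp}\psi$ or lies in $\mathring\Omega_\alpha$. In the first case, the symbols of these words are zero. In the second, they all have $\psi_W=\psi^2$, $\theta_W=0$, and the same $h_{W,\epsilon}$ as $B^2$.

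Fix $\eta>0$. In both cases, the symbol of $\eta B^2-TT^*$ is $e^{-\Lambda h_{B^2,\epsilon}}(\eta+o(1))$ for $|\xi|\le R$. Taking $R$ large in (A.4), we obtain for small $\epsilon$ and all $u$
$$\|T^*u\|^2\le\eta\|Bu\|^2+e^{-3E\Lambda}\|u\|^2 .$$
We have $\|B(B+|\lambda|)^{-1}\|\le1$ and $\|(B+|\lambda|)^{-1}\|\le e^{E\Lambda}$. So (C.1) gives $\|\psi f\|^2\le\eta+e^{-E\Lambda}$, where $\eta$ is arbitrary and we may assume $E>0$.

*Part 2.* We use an exponential weight, following Agmon [1]. Fix a small $\eta>0$. By smoothing a multiple of $(\operatorname{dist}_g(\cdot,\Sigma_*)-\eta')_+$, choose a Gevrey function $\varphi$ such that

- $\varphi=0$ near the closure of an open set $\mathcal N\supset\Sigma_*$;
- $|d\varphi|_g<\pi/(2\sqrt\kappa)$ everywhere;
- $\varphi\ge\pi D/(2\sqrt\kappa)-\eta$ at distance at least $D$ from $\Sigma_*$.

For $u=e^{\Lambda\varphi}f$,
$$\lambda\|u\|^2=\tfrac12\operatorname{Re}\langle(G^\varphi+G^{-\varphi})u,u\rangle .$$
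By Lemma A.1, the symbol of the right side is $e^{-\Lambda(h+o(1))}(\cos\theta\cos\{h,\varphi\}+o(1))$ for bounded $\xi$.

Since $|\{h,\varphi\}|\le\sqrt h\,|d\varphi|_g$, there is $E>\kappa$ such that $\cos\{h,\varphi\}>0$ on $\{h\le E\}$. By the definition of $\Sigma_*$, we may also require $\cos\theta>0$ on $\{h\le E\}\setminus T^*\mathcal N$. For small $\epsilon$, the symbol is therefore at least $-|\lambda|/2$ outside $T^*\mathcal N$, and at least $-e^{-(\kappa-\eta)\Lambda}$ everywhere.

Near $\overline{\mathcal N}$ we have $u=f$. By (A.1), the total mass of the $Vu_j$ over $\mathcal N$ is at most $1$ plus a negligible multiple of $\|u\|^2$. It follows that
$$\tfrac13|\lambda|\,\|u\|^2\le e^{-(\kappa-\eta)\Lambda},$$
so $\|u\|\le e^{\eta\Lambda}$ for small $\epsilon$. The lower bound on $\varphi$ gives the claim, since $\eta$ is arbitrary. ∎

## Appendix D. Proof of Proposition 3.5

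*Part 1.* Here $b<2/3$, so $\omega\to0$. By (A.3), the symbol of $G$ has positive real part on $|\xi|\le R$ for small $\epsilon$. Taking $R$ large in (A.4) gives $S_\epsilon\ge-e^{-\Lambda}$.

*Part 2.* On $\mathbb R/2\pi\mathbb Z$, take $g_1=dx^2$, $g_2=dx^2/16$, geodesic distances, and $d\nu=\mu\,dx/2\pi$ with $1/2<\mu<2$. Then $\theta\equiv0$. Put $t=\epsilon^2/4$ and $e_k=e^{\mathrm ikx}$.

Periodizing the two Gaussians changes $S_\epsilon$ by $O(e^{-c/t})$. After this change,
$$d_\ell=\mathsf K_\ell\mu,\qquad P_\ell f=\mathsf K_\ell(\mu f)/d_\ell,\qquad Q_\ell f=\mathsf K_\ell(\mu f/d_\ell),$$
where we normalize so that $\mathsf K_1e_k=e^{-tk^2}e_k$ and $\mathsf K_2e_k=e^{-16tk^2}e_k$. Denote the resulting symmetric operator by $S$.

Fix a trigonometric polynomial $\mu_0$ of mean one with $1/2<\mu_0<2$. For a large integer $n$, set
$$t=n^{1/s-2},\qquad a=e^{-tn^2}=e^{-n^{1/s}},\qquad m=\lceil1/(2tn)\rceil,\qquad k=n+m .$$
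Then $2tnm\to1$ and $tm^2\to0$. Consider $\mu=\mu_0+\tau(e_n+e_{-n})$ with $|\tau|\le a$.

The functions $f_q=d_2e_q/\mu$ satisfy $Q_2f_q=e^{-16tq^2}e_q$. Therefore $\langle Sf_k,f_k\rangle=O(a^{16})$, $\langle Sf_m,f_m\rangle=O(1)$, and
$$2\langle Sf_m,f_k\rangle=e^{-16tm^2}J(\tau)+O(a^{16}),\qquad J(\tau)=\int d_2\,(P_1e_m)\,\overline{e_k}\,\frac{dx}{2\pi}.$$

Uniformly in $x$ and $\tau$, we have $d_2/d_1\to1$, $P_1e_m-e_m=O(m\sqrt t)=o(1)$, and $\partial_\tau d_2=O(a^{16})$. Moreover,
$$\begin{aligned}d_1\,\partial_\tau(P_1e_m)&=\mathsf K_1(e_{m+n}+e_{m-n})-(P_1e_m)\,\mathsf K_1(e_n+e_{-n})\\&=a\big((e^{-1}-1)e_{m+n}+(e-1)e_{m-n}+o(1)\big).\end{aligned}$$
Hence $J'(\tau)=a(e^{-1}-1+o(1))$, and $|J(a)-J(-a)|\ge a^2$ for large $n$. For one of the choices $\tau=\pm a$, it follows that $|\langle Sf_m,f_k\rangle|\ge a^2/5$.

If $S+2a^5\ge0$, the Cauchy–Schwarz inequality for this form would give $a^4=O(a^5)$, which is false for large $n$. Since $e^{-c/t}=o(a^5)$ and $n^{1/s}\le2\epsilon^{-2/(2s-1)}$, the original operator satisfies
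$$\lambda_{\min}(S_\epsilon)<-a^5\le-\exp\big(-10\,\epsilon^{-2/(2s-1)}\big).$$

At this fixed $\epsilon$, the strict inequality survives sufficiently small uniform changes of $\mu$. Starting from $\mu_0=1$ and repeating the construction with rapidly increasing $n_j$, we obtain
$$\mu=1+\sum_j\pm2e^{-n_j^{1/s}}\cos n_jx,$$
for which the inequality holds along a sequence $\epsilon_j\to0$. The decay of its Fourier coefficients shows that $\mu$ is of Gevrey class $s$. ∎
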